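# A Horizon-Free Prophet Inequality for Hindsight Optimization via Counted Futures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hindsight optimization estimates the value of a state by sampling action outcomes in advance and solving the resulting deterministic problems. When outcomes are indexed by time, as is customary, the estimate can tend to 1 with the horizon although the true goal probability is arbitrarily small. We ask how much of this optimism comes from foresight and how much from the indexing. We study *counted futures*, which index the outcome of a state-action pair by the number of times the plan has used that pair. For every finite MDP with nonnegative rewards, we prove that the resulting hindsight value, over plans of unlimited length, is at most the sum of the values of the $N$ deterministic stationary policies. For goal-based problems it is also at most $1-(1-V^*)^N$. For every $N$ and $V^*$, this guarantee is the best possible among sampling schemes that ignore which random numbers produce which outcomes. For time-indexed futures in goal-based problems with horizon $T$ and $L\le T/2$ states that offer a choice, the sum bound holds with an extra factor $\binom TL$, and this factor is tight. Finally, in finite goal-based problems, the infinite-horizon hindsight policy with counted futures and random tie-breaking reaches the goal with probability 1 whenever some policy does.

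## Introduction

FF-Hindsight (Yoon et al. 2008) showed that a deterministic planner can select good actions in probabilistic domains. It samples *futures*, each fixing the outcome of every action in every state at every time step, and averages the values of the best plans for them. Those plans exploit outcomes that no real agent could know, so the average overestimates the optimal value. Yoon et al. observed that the distribution of futures affects this error. For independent futures and random tie-breaking, they proved that the method reaches the goal if some policy is certain to do so within the horizon. They also showed that it can fail when success is certain but may take arbitrarily long.

This paper questions the time index. A planner that knows a time-indexed future can wait until a risky action is about to succeed. It therefore has two advantages: it knows the outcomes, and it can obtain new ones by letting time pass. What is the first advantage worth without the second?

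To separate them, we give each state-action pair a stack of independent outcomes, and advance a stack only when its pair is used. Every policy has the same trajectory distribution as before. The planner still sees infinitely many outcomes, and it can still run around cycles for as long as it likes, switching actions to use up unwanted outcomes. It is not evident that its advantage is bounded at all. We show that, in a finite problem with nonnegative rewards,

$$V^*\;\le\; V_{\rm cnt}\;\le\;\sum_{\pi\in\Pi}V^\pi\;\le\; N\,V^*,$$

where $V_{\rm cnt}$ is the hindsight value and $\Pi$ is the set of the $N$ deterministic stationary policies. The factor $N$ does not depend on the horizon, the transition probabilities, or the number of states with only one action. It is exponential in the number of states that offer a choice, and we show that this is unavoidable.

The paper makes three contributions. First, it proves this inequality, together with a sharp version for failure probabilities and matching lower bounds (Theorems 2–4). Second, it identifies the extra worst-case factor that the time index costs in goal-based problems (Theorem 1). Third, it shows that counted futures, at the infinite horizon, remove the bounded-length assumption from the goal-achievement theorem of Yoon et al. (Theorem 5).

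## Problem Setup

A problem $M$ has a finite state set $S$, an initial state $s_0$, and a finite set $A(s)$ of actions at each state. We call $s$ *terminal* if $A(s)$ is empty, a *chance state* if $|A(s)|=1$, and a *decision state* otherwise. We assume that $s_0$ is not terminal. Let $C$ be the set of pairs $c=(s,a)$ with $a\in A(s)$. Using $c$ leads to $s'$ with probability $P(s'\mid c)$ and earns reward $r(c,s')\ge0$.

Let $\Pi$ be the set of deterministic stationary policies. We use three size parameters:

$$L=\text{the number of decision states},\qquad K=|C|,\qquad N=|\Pi|=\prod_{s:\,A(s)\neq\emptyset}|A(s)|.$$

We write $V^\pi(s)$ for the expected total reward of $\pi$, which may be infinite, and $V^*(s)$ for the supremum over all policies. An omitted state argument means $s_0$.

In a *goal-based* problem, some terminal states are goals and the others are dead ends. The reward is 1 for entering a goal and 0 otherwise. Values are then goal probabilities, and we set them to 1 at goals. Let $Q^*(c)=\sum_{s'}P(s'\mid c)V^*(s')$. We use two standard facts about finite goal-based problems (Puterman 1994, Chapter 7): $V^*(s)=\max_aQ^*(s,a)$ at nonterminal states, and some $\pi\in\Pi$ is optimal from every state.

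## Hindsight Optimization

A *future* is a random array $F(c,i)$, for $c\in C$ and $i=1,2,\dots$, whose entry $F(c,i)$ is a state with distribution $P(\cdot\mid c)$. A *plan* is a finite sequence of steps from $s_0$, each of which selects an available action and reads the next state from $F$. In a goal-based problem, a plan *wins* if it ends at a goal. The *hindsight value* is the expectation, over $F$, of the supremum of the total reward over plans. It remains to say which entry a step reads.

**Timed Futures.** A step that uses $c$ at time $t$ reads $F(c,t)$. The tables $F(\cdot,t)$ are independent for different $t$, while entries within a table may be dependent. This covers both the correlated and the independent futures of Yoon et al. We write $V_{\rm time}(T)$ for the hindsight value over plans of at most $T$ steps.

**Counted Futures.** All entries are independent, and the $i$-th use of $c$ within a plan reads $F(c,i)$. We call $F(c,1),F(c,2),\dots$ the *stack* of $c$. We write $V_{\rm cnt}$ for the hindsight value over plans of any length. An independent timed future and a counted future are thus the same random array, read in two ways.

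A policy run on a counted future always reads a new entry, selected without knowledge of the unread entries. Its trajectory therefore has the correct distribution, and so $V^*\le V_{\rm cnt}$.

**Relation to Stationary Policies.** The bound $V_{\rm cnt}\le\sum_\pi V^\pi$ resembles a union bound, but a winning plan need not follow a stationary policy. Suppose that $s_0$ has two actions, each leading to a chance state $z$ or to a dead end, and that $z$ leads to $s_0$ or to the goal. Let both stacks at $s_0$ begin with ($z$, dead end), and let the stack at $z$ begin with ($s_0$, goal). Both stationary policies lose. The plan that uses one action and then the other wins.

## Goal Achievement Analysis

One family of examples will serve throughout. A *ladder* has states $d_1=s_0,d_2,\dots,d_L$ and a goal $d_{L+1}$. State $d_i$ has $k_i$ actions called *tries*. Each try advances to $d_{i+1}$ with probability $\varepsilon$ and otherwise leads to a dead end. A *waiting ladder* also has a deterministic self-loop at each of $d_1,\dots,d_L$. In both versions,

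$$V^*=\varepsilon^L,\qquad \sum_\pi V^\pi=\varepsilon^L\prod_ik_i,\qquad V_{\rm cnt}=\prod_i\bigl(1-(1-\varepsilon)^{k_i}\bigr).\tag{1}$$

The last identity holds because a plan can use each try only once, and so can read only the top of its stack. With timed futures on a waiting ladder, by contrast, $V_{\rm time}(T)\to1$ as $T\to\infty$ for every $\varepsilon>0$.

We will also use the following case of Bonferroni's inequality. If $m$ events each have probability $\varepsilon^L$, and any two occur together with probability at most $\varepsilon^{L+1}$, then

$$\Pr(\text{at least one occurs})\ge m\varepsilon^L(1-m\varepsilon/2).\tag{2}$$

### The Cost of the Time Index

**Theorem 1.** *For every goal-based problem, every distribution of timed futures, and every $T\ge2L$,*

$$V_{\rm time}(T)\le\binom TL\sum_{\pi\in\Pi}V^\pi.$$

*For independent timed futures on a waiting ladder, the ratio of the two sides tends to 1 as $\varepsilon\to0$.*

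*Proof.* Take a winning plan of at most $T$ steps. Follow it from the start, and on meeting a decision state, skip to the last step that the plan takes from that state. The retained steps form a path $\gamma$ from $s_0$ to a goal that visits each decision state at most once.

Suppose that $\gamma$ visits $j\le L$ decision states. Time is skipped only at these states. Hence $\gamma$ and the times of its $j$ decision steps determine the times of all its steps. Given $\gamma$, there are at most $\binom Tj\le\binom TL$ possible timings.

For a fixed path and timing, the required entries lie in different tables. They all take the required values with probability $P(\gamma)$, the product of the transition probabilities along $\gamma$. Thus $V_{\rm time}(T)\le\binom TL\sum_\gamma P(\gamma)$, where the sum is over winning paths that repeat no decision state. Each such path is a winning trajectory of some $\pi\in\Pi$, so $\sum_\gamma P(\gamma)\le\sum_\pi V^\pi$.

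On a waiting ladder, choose times $t_1<\dots<t_L\le T$ and a try at each $d_i$. There are $m=\binom TL\prod_ik_i$ choices. Each gives a winning plan if $L$ specified entries advance, and two different choices specify at least $L+1$ entries between them. Now apply (2) and (1). ∎

### A Prophet Inequality

The preceding argument pays for every position at which a plan may leave a decision state for the last time. In a counted future these positions are unbounded, so we need a different argument.

**Theorem 2.** *For every finite problem with nonnegative rewards,*

$$V_{\rm cnt}\le\sum_{\pi\in\Pi}V^\pi\le N\,V^*.$$

We will prove more: the right-hand sum bounds the expected reward of all entries that any plan can read. Let $u(c)$ be the supremum, over plans in $F$, of the number of uses of $c$. Call the entry $F(c,i)$ *reachable* if $i\le u(c)$, and put $x(c)=E[u(c)]$.

We first treat *leaky* problems. These have a terminal non-goal state $\dagger$ and a number $\lambda>0$ such that $P(\dagger\mid c)\ge\lambda$ for all $c$.

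**Lemma 1.** *In a leaky problem, $x(c)\le1/\lambda$, and for every $f:S\to\mathbb R$,*

$$E\sum_{i=1}^{u(c)}f(F(c,i))=x(c)\sum_{s'}P(s'\mid c)f(s').$$

*Proof.* No plan continues after reading $\dagger$. So $u(c)$ is at most the position of the first $\dagger$ in the stack of $c$, which has mean at most $1/\lambda$.

For $c=(s,a)$, we have $u(c)\ge i$ exactly when some plan ends at $s$ after using $c$ exactly $i-1$ times. Such a plan does not read $F(c,i)$, so this event is independent of $F(c,i)$. Take expectations term by term in the absolutely integrable sum $\sum_i\mathbf 1[u(c)\ge i]f(F(c,i))$. ∎

The next lemma is deterministic. It says that other actions at $s$ never help a plan to get deeper into the stack of $(s,a)$.

**Lemma 2.** *Fix a counted future and a pair $c=(s,a)$. Deleting all actions at $s$ other than $a$ does not change $u(c)$.*

*Proof.* Let $\rho$ be a plan that ends at $s$ after using $c$ exactly $j$ times. It suffices to construct another such plan that takes no action at $s$ other than $a$.

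For $z\ne s$, let $n_z$ be the number of visits of $\rho$ to $z$. Since $\rho$ ends at $s$, it takes an action on each of these visits. Also,

$$n_z=\mathbf 1[z=s_0]+\#\{\text{entries read by }\rho\text{ that equal }z\}.\tag{3}$$

Define a plan $\rho'$ from $s_0$ by two rules.

- On the $i$-th visit to $z\neq s$, take the action that $\rho$ took on its $i$-th visit to $z$. Stop if $i>n_z$.
- At $s$, take $a$ if $c$ has been used fewer than $j$ times, and otherwise stop.

The plan $\rho'$ uses no pair more often than $\rho$ does. It therefore reads a subset of the entries read by $\rho$, each at most once, and so it stops. By (3), it visits each $z\ne s$ at most $n_z$ times, so it cannot stop at such a state. Hence it stops at $s$, having used $c$ exactly $j$ times. ∎

Let $n^\pi(c)$ be the expected number of uses of $c$ by the policy $\pi$ from $s_0$.

**Lemma 3.** *In a leaky problem, $x(c)\le\sum_{\pi\in\Pi}n^\pi(c)$ for every pair $c$.*

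*Proof.* Write $y(c)$ for the right side. Both sides are finite. We use induction on the number of decision states.

First let $c=(s,a)$ with $s$ a decision state. Delete the other actions at $s$. The resulting problem is leaky and has one fewer decision state. Its stationary policies are those $\pi\in\Pi$ with $\pi(s)=a$. By Lemma 2 and the induction hypothesis,

$$x(c)\le\sum_{\pi:\,\pi(s)=a}n^\pi(c)=y(c).$$

In the base case there are no pairs of this kind.

Now let $z$ be a chance state, with unique pair $c_z$. Each visit of a plan to $z$ is either its start or the result of reading a new reachable entry equal to $z$. Therefore

$$u(c_z)\le\mathbf 1[z=s_0]+\sum_{c\in C}\sum_{i=1}^{u(c)}\mathbf 1[F(c,i)=z],$$

and Lemma 1 gives

$$x(c_z)\le\mathbf 1[z=s_0]+\sum_{c}x(c)P(z\mid c).$$

Each $n^\pi$ satisfies the same relation with equality. Summing over $\pi$,

$$y(c_z)=N\,\mathbf 1[z=s_0]+\sum_cy(c)P(z\mid c).$$

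Put $D(c)=\max\{x(c)-y(c),0\}$. The last two displays give $D(c_z)\le\sum_cD(c)P(z\mid c)$, and we have shown that $D$ vanishes on pairs at decision states. Summing over chance states yields $\sum_cD(c)\le(1-\lambda)\sum_cD(c)$. Hence $D=0$. ∎

*Proof of Theorem 2.* Suppose first that the problem is leaky, and let $\bar r(c)=\sum_{s'}P(s'\mid c)r(c,s')\ge0$. Every plan earns at most $\sum_c\sum_{i\le u(c)}r(c,F(c,i))$. By Lemmas 1 and 3,

$$V_{\rm cnt}\le\sum_cx(c)\bar r(c)\le\sum_\pi\sum_cn^\pi(c)\bar r(c)=\sum_\pi V^\pi.$$

For a general problem $M$, let $M_\lambda$ divert every transition, with probability $\lambda$, to a new dead end $\dagger$ with reward zero. This increases no $V^\pi$. We obtain a counted future for $M_\lambda$ from one for $M$ by independently overwriting each entry with $\dagger$ with probability $\lambda$.

A plan $\rho$ with $|\rho|$ steps and reward $r(\rho)$ survives the overwriting with probability $(1-\lambda)^{|\rho|}$. So the hindsight value of $M_\lambda$ is at least $E[\sup_\rho(1-\lambda)^{|\rho|}r(\rho)]$. Monotone convergence gives

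$$V_{\rm cnt}[M]\le\liminf_{\lambda\to0}V_{\rm cnt}[M_\lambda],\tag{4}$$

and the theorem follows from the leaky case. ∎

By (1), the ratio $V_{\rm cnt}/\sum_\pi V^\pi$ tends to 1 on waiting ladders as $\varepsilon\to0$. The first inequality of Theorem 2 and the inequality of Theorem 1 are thus tight on the same problems, and they differ by exactly the factor $\binom TL$.

### Failure Probabilities

For goal-based problems, Theorem 2 says nothing once $\sum_\pi V^\pi\ge1$. A change of measure turns Lemma 3 into a bound that is nontrivial whenever $V^*<1$.

**Theorem 3.** *In every finite goal-based problem,*

$$1-V_{\rm cnt}\ge(1-V^*)^N\qquad\text{and}\qquad1-V_{\rm cnt}\ge\bigl(e^{1-K}(1-V^*)\bigr)^K.$$

*In particular, $V_{\rm cnt}=1$ if and only if $V^*=1$.*

*Proof.* Passing to $M_\lambda$ preserves $N$ and $K$ and does not increase $V^*$. By (4), we may therefore assume that the problem is leaky.

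Put $q(s)=1-V^*(s)$ and $q(c)=\sum_{s'}P(s'\mid c)q(s')$. At nonterminal states, $q(s)=\min_aq(s,a)\ge\lambda$. Thus $q$ vanishes only at goals. Define

$$\tilde P(s'\mid c)=\frac{P(s'\mid c)\,q(s')}{q(c)},\qquad \ell_c(s')=\ln\frac{q(s')}{q(c)}\quad(s'\text{ not a goal}).$$

The problem with transitions $\tilde P$ is leaky and never enters a goal. A tilde will mark quantities computed in this problem.

Let $\phi=\ln(1/q(s_0))$. Consider a plan with states $s_0,\dots,s_n$ and pairs $c_1,\dots,c_n$ that does not enter a goal. Since $q(c_t)\ge q(s_{t-1})$,

$$\sum_{t=1}^n\ell_{c_t}(s_t)\le\ln q(s_n)-\ln q(s_0)\le\phi.\tag{5}$$

The *record* of a future is the array of its reachable entries, with their positions. It is almost surely finite. If $F'$ agrees with $F$ on the record of $F$, then induction on plan length shows that $F$ and $F'$ have the same plans, and hence the same record. Consequently, the probability of any finite record that can occur is the product of the probabilities of its entries. This holds under both $P$ and $\tilde P$.

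A record with positive probability under $\tilde P$ contains no goal, so it admits no winning plan. The logarithm of the ratio of its $\tilde P$-probability to its $P$-probability is

$$\Lambda=\sum_c\sum_{i=1}^{u(c)}\ell_c(F(c,i)).$$

Summing the $P$-probabilities of these records and applying Jensen's inequality,

$$1-V_{\rm cnt}\ge\tilde E[e^{-\Lambda}]\ge\exp(-\tilde E[\Lambda]).\tag{6}$$

We bound $\tilde E[\Lambda]$ in two ways.

For the first bound, let $\kappa(c)=\sum_{s'}\tilde P(s'\mid c)\ell_c(s')$. This is a relative entropy, so it is nonnegative. Lemmas 1 and 3, applied to $\tilde P$, give

$$\tilde E[\Lambda]=\sum_c\tilde x(c)\kappa(c)\le\sum_\pi\sum_c\tilde n^\pi(c)\kappa(c).$$

The inner sum is the expected value of the left side of (5) along the trajectory of $\pi$ under $\tilde P$. Hence $\tilde E[\Lambda]\le N\phi$.

For the second bound, let $X_c(j)=\sum_{i\le j}\ell_c(F(c,i))$ and $Z_c=\sup_{j\ge0}(-X_c(j))$. We have

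$$\tilde E[e^{-\ell_c(F(c,i))}]=\sum_{s'\text{ not a goal}}P(s'\mid c)\le1.$$

So $e^{-X_c(j)}$ is a nonnegative supermartingale starting at 1. Its maximal inequality gives $\tilde P(Z_c>t)\le e^{-t}$, and thus $\tilde E[Z_c]\le1$.

Apply (5) to a plan that uses $c$ exactly $u(c)$ times. If this plan uses each other pair $c'$ exactly $j_{c'}$ times, then

$$X_c(u(c))\le\phi-\sum_{c'\ne c}X_{c'}(j_{c'})\le\phi+\sum_{c'\ne c}Z_{c'}.$$

Summing over $c$ gives $\tilde E[\Lambda]\le K(\phi+K-1)$.

Substituting the two bounds into (6) proves both inequalities. The last claim follows because $V^*\le V_{\rm cnt}$. ∎

The first inequality says that full knowledge of the stacks is worth at most $N$ independent attempts by an optimal agent. The second shows that, as $V^*\to1$, the exponent $N$ can be replaced by the number of state-action pairs. Neither exponent can be lowered in general, since a ladder with $L=1$ has $N=K$ and $1-V_{\rm cnt}=(1-V^*)^K$.

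### Other Ways of Sampling Futures

Could another indexing, or a clever correlation between entries, give a better guarantee? Following Yoon et al., view determinization as having two parts. Random numbers in $[0,1)$ are drawn, and each pair has a *layout* that converts a number into an outcome. A layout partitions $[0,1)$ into finitely many intervals, labelled by next states in the correct proportions.

A *scheme* assigns a random number $U(h,a)$ to each history $h$ and each action $a$ available after it. These numbers may have any joint distribution. We call the scheme *oblivious* if that distribution does not depend on the layouts. Correlated, independent, and counted futures are all generated by oblivious schemes.

**Theorem 4.** *Every oblivious scheme has the following properties.*

*(a) For every $N\ge1$ and $v\in[0,1]$, there is a goal-based problem with $N$ stationary policies and $V^*=v$, and a choice of layouts, for which the hindsight value is at least $1-(1-v)^N$.*

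*(b) For all $k_1,\dots,k_L\ge2$ and $\eta>0$, there is a goal-based problem whose decision states have these numbers of actions, and a choice of layouts, for which $V^*>0$ and the hindsight value is at least $(1-\eta)NV^*$.*

*Proof.* Use a ladder without waiting. For each try $c$, draw a uniform $\theta_c\in[0,1)$, independently of everything else. Let $c$ advance on the number $U$ exactly when $(U+\theta_c)\bmod1<\varepsilon$. This is a valid layout for every $\theta_c$.

Condition on all the numbers of the scheme. For each policy $\pi$, there is only one history by which it can reach $d_i$. So $\pi$ wins exactly when $L$ conditions hold, one on each shift $\theta_{(d_i,\pi(d_i))}$. Each condition has probability $\varepsilon$, and conditions on different shifts are independent.

For (a), take $L=1$, $k_1=N$, and $\varepsilon=v$. The policies win independently, so the hindsight value averaged over $\theta$ is $1-(1-v)^N$.

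For (b), two different policies use at least $L+1$ tries between them. By (2), the average hindsight value is at least $N\varepsilon^L(1-N\varepsilon/2)$. Take $\varepsilon>0$ small enough.

In both cases some fixed $\theta$ attains at least the average. ∎

Theorems 3 and 4(a) determine the best worst-case guarantee among oblivious schemes exactly, and counted futures attain it. Some restriction on schemes is necessary: on a ladder with $L=1$, a scheme that aligns all the successful outcomes has no error.

For rational $v$, part (a) also holds for schemes that know the layouts but not which terminal states are goals. Let each of the $N$ actions lead uniformly to its own group of terminal states. Independently declare a uniformly random fraction $v$ of each group to be goals. The average hindsight value is again $1-(1-v)^N$.

### Action Selection

Timed futures can mislead the agent even when success is certain. Let $s_0$ offer deterministic moves *left* and *right*. The left state has one action, which reaches the goal with probability $1/2$ and otherwise stays put. The right state has a waiting action and a try that succeeds with probability $3/4$ and otherwise leads to a dead end.

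Going left succeeds with probability 1. With timed futures and horizon $T\ge2$, however, the hindsight values of left and right are $1-2^{-(T-1)}$ and $1-4^{-(T-1)}$. Right is preferred at every such horizon, and the two are tied at the infinite horizon. Counted futures give the correct values, 1 and $3/4$.

In general, let $Q_{\rm cnt}(s,a)$ be the probability that a counted future admits a winning plan from $s$ that begins with $a$. Removing the top entry of one stack leaves a counted future independent of that entry. Hence

$$Q_{\rm cnt}(s,a)=\sum_{s'}P(s'\mid s,a)V_{\rm cnt}(s').$$

The *counted hindsight policy* chooses uniformly among the actions that maximize $Q_{\rm cnt}$. Its *sampled version* draws $w$ new counted futures at each step. It scores each action by the number of futures that admit a winning plan of at most $T$ steps beginning with that action, and chooses uniformly among the top scorers.

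**Theorem 5.** *Consider a finite goal-based problem with $V^*(s_0)=1$. The counted hindsight policy reaches a goal with probability 1. Moreover, for every $\delta>0$ there are $w$ and $T_0$, depending on the problem, such that the sampled version succeeds with probability at least $1-\delta$ for every $T\ge T_0$.*

*Proof.* Let $W=\{s:V^*(s)=1\}$, and call a pair *safe* if $Q^*(c)=1$. By Theorem 3, applied from each possible successor, a pair is safe exactly when $Q_{\rm cnt}(c)=1$. Every nonterminal state in $W$ has a safe action, and safe actions lead only into $W$. The counted hindsight policy therefore stays in $W$ and chooses uniformly among safe actions.

An optimal stationary policy uses only safe actions in $W$. From each state of $W$, it has a positive-probability path to a goal of at most $|S|$ steps. The hindsight policy follows that path with probability bounded below uniformly over $W$. It therefore reaches a goal almost surely.

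Choose $H$ so that it does so within $H$ steps with probability at least $1-\delta/3$. Choose $\Delta\in(0,1]$ with $Q_{\rm cnt}(c)\le1-\Delta$ for every unsafe pair. Let $\eta_T$ be the largest probability, over safe pairs, that no winning plan of at most $T$ steps begins with that pair. Then $\eta_T\to0$ as $T\to\infty$.

At a nonterminal state of $W$, all safe actions score $w$ and all unsafe actions score less, except with probability at most $K\bigl(w\eta_T+(1-\Delta)^w\bigr)$. We can thus couple the two policies so that they agree for $H$ steps, except with $H$ times this probability. Choose $w$ with $HK(1-\Delta)^w\le\delta/3$. Then choose $T_0$ with $HKw\eta_T\le\delta/3$ for all $T\ge T_0$. ∎

The hypothesis $V^*(s_0)=1$ matters. On a waiting ladder with $L=1$, $k_1=2$, and $\varepsilon=1/2$, waiting has hindsight value $3/4$ and each try has value $1/2$, so the policy waits forever. Theorems 2 and 3 bound the error in the values on such problems, but they do not make greedy action selection near-optimal.

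## Implementation

A counted future can be generated lazily, by keying the random number on the state, the action, and the use count. Forward search must then carry the counts along the current path and respect them when detecting duplicates. This can make the search space larger than the space of state-time pairs that FF-Hindsight explores. Our results concern exact solutions of the deterministic problems. We make no claim about running time and report no experiments.

## Related Work

Hindsight optimization was introduced for network control by Chong, Givan, & Chang (2000). The closest result to ours is Theorem 1 of Yoon et al. (2008). Its key step is that, at a fixed horizon with independent timed futures, the hindsight value is 1 exactly when the optimal value is 1. Our Theorem 3 is a quantitative, infinite-horizon counterpart for counted futures, and the first part of Theorem 5 follows their argument from that point on. Yoon et al. (2010) improve the efficiency and action evaluation of FF-Hindsight.

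Mercier & Van Hentenryck (2007) and Sinclair et al. (2023) bound the loss of hindsight policies by problem-dependent gaps accumulated over time. Brown, Smith, & Sun (2010) tighten hindsight bounds by penalizing the use of foresight, and their ideal penalty is built from the optimal value function. Counted futures need no penalty or value estimate. PEGASUS (Ng & Jordan 2000) controls optimism by requiring one policy to serve all sampled futures, whereas we allow an arbitrary plan in each.

Comparisons between clairvoyant and ordinary agents are known as prophet inequalities (Krengel & Sucheston 1977). For MDPs, Merlis, Baudry, & Perchet (2024) obtain worst-case ratios for advance knowledge of time-indexed *rewards*. They show that a delaying action contributes a factor linear in the horizon, and our waiting ladder uses their combination of delay and long shots. Merlis (2024) and Pla et al. (2026) study planning and learning with a bounded window of time-indexed transitions. We know of no earlier bound, for arbitrary finite MDPs, on the ratio gained from seeing all transition outcomes that is independent of both the horizon and the transition probabilities.

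Stacks of outcomes are a classical representation of Markov chains (Diaconis & Fulton 1991; Wilson 1996) and of bandit rewards (Lattimore & Szepesvári 2020). Lemma 2 adapts the counting argument behind the abelian property of stack walks; see Holroyd et al. (2008). Lemma 1 is Wald's identity, and the change of measure in Theorem 3 is a Doob transform. The new step is to combine these tools with a controller that sees the stacks, through the induction of Lemma 3.

## Conclusion

The unbounded optimism of hindsight optimization on long horizons comes from indexing outcomes by time. When they are indexed by use, unlimited foresight in a finite goal-based problem is worth at most $N$ independent attempts, and no oblivious scheme has a better worst case. The same change extends the guarantee of goal achievement, at the infinite horizon, to every finite problem that can be solved with probability 1.

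Three questions remain. (i) Is $V_{\rm cnt}$ at most the infinite-horizon value of independent timed futures on every goal-based problem? We have compared only worst cases. (ii) Which structural conditions on a planning domain reduce the factor $N$ to a polynomial? (iii) Can heuristic search solve counted determinizations fast enough to compete on the standard benchmarks?

## References

Brown, D. B.; Smith, J. E.; and Sun, P. 2010. Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58(4):785–801.

Chong, E.; Givan, R.; and Chang, H. 2000. A framework for simulation-based network control via hindsight optimization. In *IEEE Conference on Decision and Control*.

Diaconis, P., and Fulton, W. 1991. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49(1):95–119.

Holroyd, A. E.; Levine, L.; Mészáros, K.; Peres, Y.; Propp, J.; and Wilson, D. B. 2008. Chip-firing and rotor-routing on directed graphs. arXiv:0801.3306.

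Krengel, U., and Sucheston, L. 1977. Semiamarts and finite values. *Bulletin of the American Mathematical Society* 83(4):745–747.

Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Mercier, L., and Van Hentenryck, P. 2007. Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. In *IJCAI*.

Merlis, N. 2024. Reinforcement learning with lookahead information. arXiv:2406.02258.

Merlis, N.; Baudry, D.; and Perchet, V. 2024. The value of reward lookahead in reinforcement learning. In *NeurIPS*. arXiv:2403.11637.

Ng, A. Y., and Jordan, M. 2000. PEGASUS: A policy search method for large MDPs and POMDPs. In *UAI*, 406–415.

Pla, C.; Richard, H.; Abeille, M.; and Perchet, V. 2026. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

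Sinclair, S. R.; Frujeri, F.; Cheng, C.-A.; Marshall, L.; Barbalho, H.; Li, J.; Neville, J.; Menache, I.; and Swaminathan, A. 2023. Hindsight learning for MDPs with exogenous inputs. In *ICML*. arXiv:2207.06272.

Wilson, D. B. 1996. Generating random spanning trees more quickly than the cover time. In *STOC*, 296–303.

Yoon, S.; Fern, A.; Givan, R.; and Kambhampati, S. 2008. Probabilistic planning via determinization in hindsight. In *AAAI*.

Yoon, S.; Ruml, W.; Benton, J.; and Do, M. B. 2010. Improving determinization in hindsight for on-line probabilistic planning. In *ICAPS*.
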